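\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharp Asymptotics and Large Deviations for Epidemic Outcomes\\ in Heterogeneous Networks}
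\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multi-type SIR epidemic of Amini and Minca on the configuration model. The infectious period is constant, and the infection rate is finite and depends on the type and the distancing strategy of the susceptible party. Their law of large numbers identifies the typical final outcome. We compute the probabilities of individual outcomes, typical or not. For every finite network we bound these probabilities from both sides by coefficients of explicit polynomials. When the susceptible degrees converge in law and in mean, and the initial infectives hold a positive fraction of the links, we find an asymptotic equivalent, constant included, for the probability that exactly a given set is infected. It is uniform over sets that stay away from the two ends of the feasible range. We also prove a large deviation principle with an explicit rate function. This principle extends to a single initial infective if a positive fraction of the population can be infected and has degree at least three, and to uniform simple graphs if all degrees are uniformly integrable. No second moment is assumed.
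\end{abstract}

\section{Introduction}\label{sec:intro}

A health system is not sized for the average epidemic. Decisions on hospital capacity, or on how strictly to shield a vulnerable group, depend on outcomes that are unlikely but costly. To weigh such outcomes one needs their probabilities, and these depend on who is connected to whom and on how each group behaves.

Amini and Minca~\cite{AM} introduced a model that accounts for both. Individuals differ in type, degree and social distancing strategy, and an SIR (susceptible, infective, removed) epidemic with constant infectious period spreads on a random graph with the given degrees. Their main limit theorem \cite[Theorem 2.1]{AM} applies when the initial infectives hold a positive fraction of the links. It states that the final fraction of susceptibles in each class converges in probability to a constant, given by a fixed point equation. It does not estimate the probability of any other outcome.

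Our first result holds for every finite network. It bounds, from above and from below, the probability that the epidemic infects exactly a prescribed set and touches a prescribed number of links. Both bounds are products of coefficients of two explicit polynomials.

Our main result is asymptotic, and is proved under the hypotheses of \cite[Theorem 2.1]{AM}, without the condition on the maximum degree. It determines the probability that exactly a prescribed set is infected, up to a factor $1+o(1)$. The set may be typical or exponentially unlikely. We only ask that its members can be infected, that the escaping individuals keep a positive fraction of the links, and that the infected ones have linearly more links than a transmission forest needs. Thus the law of large numbers is replaced by a local limit theorem that remains valid in the large deviation range.

We then prove a large deviation principle for the vector of final sizes, with an explicit rate function. When the initial infectives hold a positive fraction of the links, its only zero is the limit of~\cite{AM}. The principle also holds for epidemics started by a single individual, if a positive fraction of the population can be infected and has degree at least three. It holds on uniform simple graphs if all degrees are uniformly integrable.

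The proofs do not follow the epidemic in time. We orient the links inside the infected set so that every newly infected individual receives an odd number of potentially infectious links. Whenever the whole set is infected, the number of such orientations is the same. This gives an exact change of measure to a network in which everyone has a potential infector. In that network the infection can only fail because of a cycle, and the cycles can be counted.

\paragraph{Related literature.}
Janson, Luczak and Windridge~\cite{JLW} proved a law of large numbers for the Markovian SIR epidemic on the configuration model. Ball~\cite{Ball21} proved central limit theorems for the final size, with a single type, bounded degrees and a general infectious period. Under homogeneous mixing the exact final size distribution solves a triangular system~\cite{Ball86}. Extreme outbreaks have been studied in the physics literature by semiclassical approximations~\cite{HAS}; see~\cite{TA} for recent work on networks. We know of no earlier rigorous formula for the rate function of the final size on the configuration model, or for the constant in front of the exponential.

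The second related line of work concerns rare events in random graphs with given degrees. Bollob\'as and Riordan~\cite{BR} obtained exponential bounds for the giant component, without identifying the exponent. The work closest to ours is by Bhamidi, Budhiraja, Dupuis and Wu~\cite{BBDW}. Under a moment condition of order $1+\epsilon$, they prove a large deviation principle for the exploration process of the graph. They deduce an explicit lower bound, on the logarithmic scale, for the probability of a component with a given degree profile, and a matching upper bound when vertices of degree one have density zero. Large deviation principles for empirical neighborhoods~\cite{BC,BPR} do not directly give ours, since infection is not decided within a bounded neighborhood. The factor $1-R$ in our main theorem is an analogue of the prefactor in Stepanov's formula~\cite{Step} for the probability that a sparse Erd\H{o}s--R\'enyi graph is connected.

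Three of our tools are classical. Prescribing the parities of in-degrees by reorienting a spanning tree is standard in graph theory; see~\cite{FJS} for this subject. The cancellation of cycles in Lemma~\ref{lem:cycles} is the one used in combinatorial proofs of the matrix-tree theorem~\cite{Zeil}. The passage to simple graphs uses switchings~\cite{McKay} and the observation of~\cite{BR} that simplicity has subexponential cost.

\paragraph{Outline.} Section~\ref{sec:model} describes the model and states the finite bounds and the sharp asymptotics. Section~\ref{sec:ld} states the large deviation results. The proofs are in Section~\ref{sec:proofs}, except for the analysis of the oriented network, which is in Section~\ref{sec:traps}. Section~\ref{sec:conclusion} concludes.

\section{Model and probability of a given outcome}\label{sec:model}

\subsection{Heterogeneous SIR epidemics on random networks}

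There are $n$ individuals. Individual $i$ has $d_i$ half-edges, and $N=\sum_i d_i$ is even. The network is the configuration model, obtained by pairing the half-edges uniformly at random. The population is split into the initially susceptible, infective and removed individuals $\cS(0)$, $\cI(0)$ and $\cR(0)$. We call the members of $\cI(0)$ \emph{seeds}, and write $N_I$ and $N_R$ for the total degrees of $\cI(0)$ and $\cR(0)$.

Each susceptible belongs to a \emph{class} $c$ in a countable set $\cC$. The class records her type, her distancing strategy and her degree $d_c$. Class $c$ has $n_c$ members and an infection rate $\beta_c\in[0,\infty)$. An infective stays infectious for one unit of time. During that time, along each edge to a susceptible of class $c$, she transmits the disease at rate $\beta_c$. Put
\[
q_c=e^{-\beta_c}\in(0,1],\qquad p_c=1-q_c .
\]
We write $q_i,p_i$ for the values attached to individual $i$, and set $q_i=1$, $p_i=0$ for $i\in\cR(0)$. We call $i\in\cS(0)$ \emph{infectable} if $d_ip_i>0$.

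The final outcome has a static description. Declare each half-edge of each non-seed $i$ \emph{receptive} with probability $p_i$, independently. A susceptible is eventually infected if and only if she can be reached from a seed by a path that enters each individual through a receptive half-edge. Let $\cO_n\subseteq\cS(0)$ be the set of susceptibles who are eventually infected. Let $T_n$ be the number of edges with at least one end in $\cI(0)\cup\cO_n$. The \emph{profile} of a set $\cB\subseteq\cS(0)$ is the vector of its class counts divided by $n$. We denote the profile of $\cO_n$ by $\mathbf b_n$.

For the asymptotic results we assume the following, as $n\to\infty$.
\begin{itemize}
\item[$(H_1)$] There are $m_c\ge0$ with $\lambda_S:=\sum_c d_cm_c\in(0,\infty)$ and $\sum_c(1+d_c)\,|n_c/n-m_c|\to0$.
\item[$(H_2)$] $N_I/n\to\lambda_I$ and $N_R/n\to\lambda_R$, both finite.
\end{itemize}
We put $\lambda=\lambda_S+\lambda_I+\lambda_R$. By Scheff\'e's lemma, these conditions follow from conditions $(C_1)$--$(C_3)$ of~\cite{AM}, with $m_c=\alpha_S\mu^{(s)}_{t,d}$ in the notation of that paper. Condition $(H_1)$ implies
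\begin{equation}\label{eq:ui}
\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i\in\cS(0):\,d_i>\Delta}d_i=0 .
\end{equation}
Let
\[
f(x)=\frac{1}{\lambda}\Big(\lambda_R+\sum_c m_cd_c(q_c+p_cx)^{d_c-1}\Big).
\]
If $\lambda_I>0$, then $f$ is convex with $f(0)>0$ and $f(1)<1$, so it has a unique fixed point $x_*\in(0,1)$. The theorem of Amini and Minca says that each coordinate of $\mathbf b_n$ then converges in probability to
\begin{equation}\label{eq:lln}
b^*_c=m_c\big(1-(q_c+p_cx_*)^{d_c}\big).
\end{equation}

\subsection{Bounds for finite networks}

To each non-seed $i$ we attach the polynomials
\[
A_i(v)=(v+q_i)^{d_i},\qquad
B_i(\sigma)=\Big(\frac{\sigma+1}{2}\Big)^{d_i}-\Big(\frac{\sigma+1}{2}-p_i\Big)^{d_i}.
\]
Both have nonnegative coefficients, because $|1-2p_i|\le1$. We write $A_c,B_c$ for the polynomials of class $c$. For $\cB\subseteq\cS(0)$, let $\cA=(\cS(0)\setminus\cB)\cup\cR(0)$ and
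\[
A_\cB(v)=\prod_{i\in\cA}A_i(v),\qquad
B_\cB(\sigma)=\Big(\frac{\sigma+1}{2}\Big)^{N_I}\prod_{i\in\cB}B_i(\sigma).
\]
With $[v^j]$ denoting the coefficient of $v^j$, define
\[
Z(\cB,k)=\binom{(N-1)/2}{k}^{-1}\;[v^{N-2k}]A_\cB(v)\;\,[\sigma^k]B_\cB(\sigma).
\]
Define $Z^-(\cB,k)$ in the same way, with $B_\cB(\sigma)$ replaced by the polynomial $\sigma B_\cB(\sigma)/(\sigma+1)$.

\begin{theorem}\label{thm:finite}
Suppose that $N_I\ge1$. For every $\cB\subseteq\cS(0)$ and every integer $1\le k\le N/2$,
\[
\frac{N_I}{k}\,Z^-(\cB,k)\;\le\;\PP(\cO_n=\cB,\ T_n=k)\;\le\; Z(\cB,k).
\]
\end{theorem}

There is no restriction on the degrees here. The polynomial $A_\cB$ accounts for the individuals who escape, and $B_\cB$ for those who do not.

\subsection{Sharp asymptotics}

Let $D=D(\cB)$ be the total degree of $\cI(0)\cup\cB$. The event $\cO_n=\cB$ requires that all members of $\cB$ be infectable and that $2|\cB|\le D\le N$, since each infection uses one edge. We call $\cB$ \emph{$\epsilon$-regular} if all its members are infectable and
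\[
2|\cB|+\epsilon n\;\le\; D(\cB)\;\le\; N-\epsilon n .
\]
For $\sigma,v>0$ let
\[
\Psi_\cB(\sigma,v)=\log A_\cB(v)+\log B_\cB(\sigma)-\frac N2\log(\sigma+v^2).
\]

\begin{theorem}\label{thm:sharp}
Suppose that $(H_1)$--$(H_2)$ hold and $\lambda_I>0$. Fix $\epsilon>0$. For every $\epsilon$-regular $\cB$, the function $\Psi_\cB$ has a unique critical point $(\sigma,v)$ in $(0,\infty)^2$, and $\sigma>1$. At this point, let $\nabla^2\Psi_\cB$ be the Hessian in the variables $(\log\sigma,\log v)$, and put
\[
x=\frac{v}{\sqrt{\sigma+v^2}},\qquad y=\frac{\sigma-1}{\sigma+1},\qquad
R=\frac{1-y^2}{N(1-x^2)}\sum_{i\in\cB}\frac{d_i(d_i-1)\,p_i\,(q_i+p_iy)^{d_i-2}}{1-(q_i+p_iy)^{d_i}} .
\]
Then, as $n\to\infty$, uniformly over $\epsilon$-regular sets $\cB$,
\begin{equation}\label{eq:sharp}
\PP(\cO_n=\cB)=(1+o(1))\;\frac{(1-R)\,N\,x\,(1-x^2)}{2\sqrt{|\det\nabla^2\Psi_\cB|}}\;\exp\big(\Psi_\cB(\sigma,v)\big).
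\end{equation}
The fraction in \eqref{eq:sharp} is bounded away from $0$ and $\infty$ for large $n$, uniformly in $\cB$.
\end{theorem}

Sets with the same class counts $(j_c)$ are equally likely. Multiplying \eqref{eq:sharp} by $\prod_c\binom{n_c}{j_c}$ therefore gives the exact asymptotics of the joint probability mass function of the final sizes.

The parameters can be read as follows. Given $\cO_n=\cB$, the fraction of edges with no infected end is close to $x^2$. The number $R$ plays the role of a reproduction number at the end of the conditioned epidemic. If the profile of $\cB$ tends to the typical profile $b^*$, then $x$ and $y$ both tend to the network immunity $x_*$ of~\cite{AM}, and $R$ tends to $f'(x_*)$.

\section{Large deviations and aggregate losses}\label{sec:ld}

\subsection{The rate function}

Let $h(u)=-u\log u-(1-u)\log(1-u)$. Let $\cK=\{b:0\le b_c\le m_c\text{ for all }c\}$, a compact subset of $\ell^1(\cC)$. For $b\in\cK$ define
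\begin{align*}
F_b(v)&=\lambda_R\log(v+1)+\sum_c(m_c-b_c)\log A_c(v),\\
G_b(\sigma)&=\lambda_I\log\frac{\sigma+1}{2}+\sum_c b_c\log B_c(\sigma)\ \in[-\infty,\infty),
\end{align*}
with $0\log0=0$. For $0\le\tau\le\lambda/2$ let
\begin{equation}\label{eq:L}
L_b(\tau)=-\frac\lambda2h\Big(\frac{2\tau}{\lambda}\Big)+\inf_{v>0}\big\{F_b(v)-(\lambda-2\tau)\log v\big\}+\inf_{\sigma>0}\big\{G_b(\sigma)-\tau\log\sigma\big\}.
\end{equation}
The rate function is
\[
I(b)=-\sum_{c:\,m_c>0}m_c\,h(b_c/m_c)-\max_{0\le\tau\le\lambda/2}L_b(\tau)\quad\text{for }b\in\cK,
\]
and $I=\infty$ outside $\cK$. We will use the following condition on the seeds.
\begin{itemize}
\item[$(H_3)$] Either $\lambda_I>0$; or $N_I\ge1$ for all large $n$ and some class has $m_cp_c>0$ and $d_c\ge3$.
\end{itemize}

\begin{theorem}\label{thm:ldp}
Suppose that $(H_1)$--$(H_3)$ hold. Then $I$ has compact level sets, and for every Borel set $E\subseteq\ell^1(\cC)$,
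\[
-\inf_{E^\circ}I\le\liminf_{n\to\infty}\frac1n\log\PP(\mathbf b_n\in E)\le\limsup_{n\to\infty}\frac1n\log\PP(\mathbf b_n\in E)\le-\inf_{\overline E}I .
\]
If $\lambda_I>0$, then $I$ vanishes only at the point $b^*$ given by \eqref{eq:lln}.
\end{theorem}

In particular, the law of large numbers of~\cite{AM} holds with exponentially small error probabilities, and $I$ gives their exponents. Our proof does not use that law.

\subsection{Simple graphs}

Conditioning the network on having no loops or multiple edges gives the uniform simple graph with the prescribed degrees.

\begin{theorem}\label{thm:simple}
Suppose that $(H_1)$--$(H_3)$ hold, and that \eqref{eq:ui} holds with the sum extended to all individuals. Then Theorem~\ref{thm:ldp} holds on the uniform simple graph, with the same rate function.
\end{theorem}

\subsection{Aggregate losses}

Suppose that an infection in class $c$ costs $w_c$, where $\sup_c|w_c|<\infty$. For example, $w_c=1$ gives the final size, and taking $w_c$ to be the fatality probability gives the expected number of deaths given $\cO_n$. The exponent of the total cost is a four-dimensional optimization, however many classes there are.

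\begin{corollary}\label{cor:loss}
Under the assumptions of Theorem~\ref{thm:ldp} or of Theorem~\ref{thm:simple}, the cost $\sum_cw_c\mathbf b_{n,c}$ satisfies the large deviation principle with speed $n$ and rate function
\begin{align*}
I_w(u)=\min_{0\le\tau\le\lambda/2}\ \sup_{\sigma,v>0,\ \theta\in\RR}\Big\{&\theta u+\frac\lambda2h\Big(\frac{2\tau}\lambda\Big)+\tau\log\sigma+(\lambda-2\tau)\log v-\lambda_I\log\frac{\sigma+1}2\\
&-\lambda_R\log(v+1)-\sum_cm_c\log\big(A_c(v)+e^{\theta w_c}B_c(\sigma)\big)\Big\}.
\end{align*}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:orient}

Fix $\cB$ and $k$, and write $Z=Z(\cB,k)$, $Z^-=Z^-(\cB,k)$ and $\cV=\cI(0)\cup\cB$. An edge is \emph{inner} if both its ends are in $\cV$. Let $\cE$ be the event that exactly $k$ edges have an end in $\cV$, and that no edge joins $\cV$ to a receptive half-edge of $\cA$. On $\cE$, the numbers of inner edges and of edges between $\cV$ and $\cA$ are
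\[
\ell=D-k\qquad\text{and}\qquad r=2k-D .
\]
If $\ell<0$ or $r<0$, then $\cE$ is empty and $Z=Z^-=0$, so assume $\ell,r\ge0$. Let $\cF$ be the event that every member of $\cB$ is reached from a seed along inner edges, each entered through a receptive half-edge. Then
\[
\{\cO_n=\cB,\ T_n=k\}=\cE\cap\cF .
\]

\paragraph{Odd orientations.}
An \emph{orientation} chooses one half of each inner edge, called its \emph{head}. It is \emph{odd} if every $i\in\cB$ owns an odd number of receptive heads. On $\cE$, let
\[
\Xi=2^{|\cB|-\ell}\,\#\{\text{odd orientations}\}.
\]
We claim that $\Xi=1$ on $\cE\cap\cF$. On this event we can order $\cB$ and assign to each $i\in\cB$ an inner edge whose half at $i$ is receptive and whose other end is a seed or an earlier member of $\cB$. Orient the other $\ell-|\cB|$ inner edges arbitrarily, and go through $\cB$ in reverse order. When we reach $i$, every inner edge at $i$ is oriented except the one assigned to $i$. Exactly one of its two orientations makes the parity at $i$ odd, and this choice does not affect the later members. So there are exactly $2^{\ell-|\cB|}$ odd orientations.

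Next we compute $\EE[\Xi\,\ind_\cE]$. A pairing in which $k$ edges meet $\cV$, together with an orientation, is specified by the following choices:
\begin{itemize}
\item the set $H$ of $\ell$ heads among the half-edges of $\cV$; we call the other $k$ half-edges of $\cV$ \emph{slots};
\item the set $Y$ of $r$ half-edges of $\cA$ that are paired with $\cV$;
\item a bijection $\phi$ from $H\cup Y$ to the slots;
\item a pairing of the remaining $N-2k$ half-edges of $\cA$.
\end{itemize}
Summing over $Y$ the probability that $Y$ has no receptive element gives $[v^{N-2k}]A_\cB$. If $i$ owns $j$ heads, twice the probability that an odd number of them are receptive is $1-(1-2p_i)^j$. Also
\begin{equation}\label{eq:Bexp}
2^{d_i}B_i(\sigma)=\sum_{j=0}^{d_i}\binom{d_i}{j}\big(1-(1-2p_i)^j\big)\sigma^{d_i-j}.
\end{equation}
So summing over $H$ the probability that the orientation is odd, multiplied by $2^{|\cB|}$, gives $2^D[\sigma^k]B_\cB$. Since $D-\ell=k$, we obtain
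\[
\EE[\Xi\,\ind_\cE]=\frac{2^k\,k!\,(N-2k-1)!!}{(N-1)!!}\;[v^{N-2k}]A_\cB\;[\sigma^k]B_\cB=Z .
\]
This proves the upper bound. If $Z=0$ then $Z^-=0$, so assume $Z>0$.

\paragraph{The oriented network.}
Define a probability measure $\QQ$ on pairs consisting of an outcome in $\cE$ and an odd orientation. The mass of a pair is $2^{|\cB|-\ell}/Z$ times the $\PP$-probability of the outcome. As $\Xi=1$ on $\cE\cap\cF$,
\begin{equation}\label{eq:key}
\PP(\cO_n=\cB,\ T_n=k)=Z\,\QQ(\cF).
\end{equation}
By the \emph{marks} we mean the sets $H$ and $Y$ and the receptive half-edges. The count above shows that $\QQ$ has the following structure.
\begin{itemize}
\item[(Q1)] Fix any $\sigma>0$. Make each half-edge of $\cV$ a slot with probability $\sigma/(1+\sigma)$ and a head otherwise, independently of receptivity. Condition each $i\in\cB$ to own an odd number of receptive heads. Call the result the \emph{product law}; under it, individuals are independent and the number of slots has generating function $s\mapsto B_\cB(\sigma s)/B_\cB(\sigma)$. The marks of $\cV$ under $\QQ$ follow the product law conditioned on there being $k$ slots.
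\item[(Q2)] Given the marks, $\phi$ is a uniform bijection, and the remaining half-edges of $\cA$ are paired uniformly and independently of $\phi$.
\end{itemize}

Each $i\in\cB$ owns at least one receptive head. Let $e_i$ be the first one in a fixed order, and call it the \emph{parent head} of $i$. The \emph{parent} $\pi(i)\in\cV$ is the owner of the slot $\phi(e_i)$. If $\pi(i)$ is infected, then so is $i$. A \emph{cycle} means a cycle of the map $\pi$, and a \emph{loop} is a cycle of length one. Distinct cycles are disjoint. If there is no cycle, then $\cF$ occurs.

\begin{lemma}\label{lem:cycles}
Condition on the marks, and suppose that some cycles are declared bad, by a rule with the following property. Take $J\subseteq\cB$, a slot $z_i$ of each $i\in J$, and a permutation $\gamma$ of $J$. On the event that $\phi(e_i)=z_{\gamma(i)}$ for all $i\in J$, whether all the resulting cycles are bad is determined by $(z_i)_{i\in J}$ and the other values of $\phi$, in a way that does not depend on $\gamma$. Then the probability that there is no bad cycle equals one minus the expected number of bad loops.
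\end{lemma}

\begin{proof}
The indicator that there is no bad cycle is the sum of $(-1)^{|\Gamma|}$ over all sets $\Gamma$ of bad cycles. Take expectations and group the terms by $J$ and $(z_i)_{i\in J}$, so that $\Gamma$ is the set of cycles of $\gamma$. By (Q2) and the hypothesis, the probability that these cycles are present and bad does not depend on $\gamma$. The sum over $\gamma$ of $(-1)^{|\Gamma|}=(-1)^{|J|}\operatorname{sgn}\gamma$ is zero when $|J|\ge2$. The terms with $|J|\le1$ give the formula.
\end{proof}

Let $k_0$ be the number of slots owned by seeds, and declare all cycles bad. The expected number of loops, given the marks, is $(k-k_0)/k$. So there is no cycle with conditional probability $k_0/k$. Forcing a given seed half-edge to be a slot replaces one factor $\sigma+1$ of $B_\cB$ by $\sigma$, whence $\EE_\QQ k_0=N_IZ^-/Z$. Therefore
\begin{equation}\label{eq:nocycle}
\QQ(\cF)\ge\QQ(\text{no cycle})=\frac{N_I}{k}\,\frac{Z^-}{Z},
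\end{equation}
and the lower bound follows from \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first study $L_b$, then estimate $Z$, and finally sum \eqref{eq:key} over $k$.

Suppose that $d_cp_c>0$. Then $B_c$ has degree $d_c-1$. Its zeros satisfy $|\sigma+1|=|\sigma+1-2p_c|$, so they have real part $-q_c<0$. Hence $B_c$ is a positive constant times a product of linear and quadratic factors with positive coefficients. The random variable with generating function $B_c(\sigma s)/B_c(\sigma)$ is thus a sum of fewer than $d_c$ independent variables with values in $\{0,1,2\}$. Its mean and variance, which are the first two derivatives of $\log B_c$ in $\log\sigma$, are at most $d_c$. Moreover, \eqref{eq:Bexp} gives
\begin{equation}\label{eq:Bbound}
|\log(B_c(\sigma)/p_c)|\le Cd_c,
\end{equation}
where $C$ is locally bounded in $\sigma$ and does not depend on $c$. So $G_b$ is the sum of a finite $C^2$ function and the constant $\sum_cb_c\log p_c\in[-\infty,0]$. When we speak of derivatives or of the maximizer of $L_b$, we drop this constant.

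For $b\in\cK$ put $|b|=\sum_cb_c$ and $\Lambda=\lambda_I+\sum_cd_cb_c$. We call $b$ \emph{regular} if $b_c=0$ whenever $d_cp_c=0$, and $2|b|<\Lambda<\lambda$. For regular $b$ let
\[
\tau_-=\Lambda/2,\qquad\tau_+=\min(\lambda/2,\ \Lambda-|b|),
\]
so that $0<\tau_-<\tau_+$. The function $vF_b'(v)$ increases strictly from $0$ to $\lambda-\Lambda$, and $\sigma G_b'(\sigma)$ increases strictly from $0$ to $\Lambda-|b|$. Hence $L_b=-\infty$ outside $[\tau_-,\tau_+]$. For $\tau\in(\tau_-,\tau_+)$, the infima in \eqref{eq:L} are attained at the unique solutions of
\begin{equation}\label{eq:saddle}
vF_b'(v)=\lambda-2\tau,\qquad\sigma G_b'(\sigma)=\tau .
\end{equation}
At these points we put
\[
x=\sqrt{1-2\tau/\lambda},\qquad V_0=\frac{\tau(\lambda-2\tau)}{\lambda},\qquad V_A=(v\partial_v)^2F_b,\qquad V_B=(\sigma\partial_\sigma)^2G_b .
\]
For $\sigma\ge1$, write $y=(\sigma-1)/(\sigma+1)$ and $g_c=q_c+p_cy$. Then $B_c=((\sigma+1)/2)^{d_c}(1-g_c^{d_c})$, and differentiation gives
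\begin{equation}\label{eq:Gprime}
\sigma G_b'(\sigma)=\frac{1+y}{2}\Big(\Lambda-(1-y)\sum_{c:\,b_c>0}\frac{b_cd_cp_c\,g_c^{d_c-1}}{1-g_c^{d_c}}\Big).
\end{equation}
At $\sigma=1$ this is at most $\Lambda/2<\tau$. So the solution of \eqref{eq:saddle} has $\sigma>1$.

\begin{lemma}\label{lem:L}
Let $b$ be regular. On $(\tau_-,\tau_+)$,
\[
L_b''=\frac1{V_0}-\frac4{V_A}-\frac1{V_B}\le-\frac6\lambda,
\]
and $L_b$ has a unique maximizer $\tau_*$, which lies in $(\tau_-,\tau_+)$. The corresponding pair $(\sigma,v)$ is the unique critical point of $F_b(v)+G_b(\sigma)-\frac\lambda2\log(\sigma+v^2)$. The critical value is $L_b(\tau_*)$, and $x^2=v^2/(\sigma+v^2)$.
\end{lemma}

\begin{proof}
Put $a=\lambda-2\tau$. By \eqref{eq:saddle},
\begin{equation}\label{eq:Lprime}
L_b'(\tau)=\log(2\tau/a)+2\log v-\log\sigma,
\end{equation}
and a second differentiation gives the formula for $L_b''$. The half-edges counted by $F_b$ have total mass $\lambda-\Lambda$. The numbers $a$ and $V_A$ are the integrals of $u=v/(v+q)$ and of $u(1-u)$ against this mass. By the Cauchy--Schwarz inequality, $V_A\le a(\lambda-\Lambda-a)/(\lambda-\Lambda)$. Since $\lambda-\Lambda-a=2\tau-\Lambda\le\tau$, we get $4/V_A\ge4/a+4/\tau$. As $1/V_0=1/\tau+2/a$, it follows that $L_b''\le-3/\tau\le-6/\lambda$.

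As $\tau\downarrow\tau_-$, we have $v\to\infty$ while $\sigma$ stays bounded, so $L_b'\to\infty$. Now let $\tau\uparrow\tau_+$. If $\tau_+<\lambda/2$, then $\sigma\to\infty$ and $v$ stays bounded. If $\tau_+=\lambda/2$, then $a\to0$, and $v=O(a)$ because $a\ge(\lambda-\Lambda)v/(v+1)$. In both cases $L_b'\to-\infty$. So $L_b'$ has exactly one zero.

A pair $(\sigma,v)$ is a critical point if and only if \eqref{eq:saddle} holds with $2\tau/\lambda=\sigma/(\sigma+v^2)$. By \eqref{eq:Lprime}, this means that $\tau=\tau_*$. Substituting in \eqref{eq:L} gives the critical value.
\end{proof}

For a set $\cB_n$, define $F_n,G_n,L_n$ like $F_b,G_b,L_b$, using its profile in place of $b$, and $n_c/n$, $N_I/n$, $N_R/n$ in place of $m_c,\lambda_I,\lambda_R$. Thus $nF_n=\log A_{\cB_n}$ and $nG_n=\log B_{\cB_n}$. Lemma~\ref{lem:L} applies to these functions when $\cB_n$ is $\epsilon$-regular, and it proves the first assertion of Theorem~\ref{thm:sharp}.

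We say that $\cB_n\to b$ if the members of $\cB_n$ are infectable and its profile converges to $b$ in $\ell^1$. By $(H_1)$, the convergence then holds with the weights $d_c$ too. So the first two derivatives of $F_n$ and $G_n$ converge locally uniformly. If $b$ is regular, the same is true of the first two derivatives of $L_n$ on $(\tau_-,\tau_+)$.

\begin{lemma}\label{lem:Z}
For all $\cB$, $k$ and $\sigma,v>0$,
\begin{equation}\label{eq:crude}
Z(\cB,k)\le N^2e^{-\frac N2h(2k/N)}\,v^{2k-N}A_\cB(v)\,\sigma^{-k}B_\cB(\sigma).
\end{equation}
If $N_I\ge1$, $\cB_n\to b$ with $b$ regular, and $k/n\to\tau\in(\tau_-,\tau_+)$, then
\begin{equation}\label{eq:Zasym}
Z(\cB_n,k)\sim\frac1x\sqrt{\frac{V_0}{2\pi nV_AV_B}}\;e^{nL_n(k/n)},\qquad\frac{Z^-(\cB_n,k)}{Z(\cB_n,k)}\to\frac{\sigma}{1+\sigma},
\end{equation}
where $\sigma$ is given by \eqref{eq:saddle}.
\end{lemma}

\begin{proof}
We have
\[
\binom{(N-1)/2}{k}=\binom{N/2}{k}\prod_{j=0}^{k-1}\Big(1-\frac1{N-2j}\Big).
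\]
The product is at least $1/N$, and $\binom{N/2}{k}\ge e^{\frac N2h(2k/N)}/(N/2+1)$. This gives \eqref{eq:crude}, since the coefficients of $A_\cB$ and $B_\cB$ are nonnegative. If $k/n\to\tau$, the product tends to $x$, and $\binom{N/2}{k}\sim e^{\frac N2h(2k/N)}/\sqrt{2\pi nV_0}$ by Stirling's formula.

Let $\sigma_n$ solve $\sigma_nG_n'(\sigma_n)=k/n$, so that $\sigma_n\to\sigma$. Let $S$ have generating function $B_{\cB_n}(\sigma_ns)/B_{\cB_n}(\sigma_n)$. Then $\EE S=k$, $\Var S\sim nV_B$ and
\[
[\sigma^k]B_{\cB_n}=\sigma_n^{-k}B_{\cB_n}(\sigma_n)\,\PP(S=k).
\]
The variable $S$ is a sum of $O(n)$ independent variables with values in $\{0,1,2\}$, so it satisfies the central limit theorem. Since $\Lambda>2|b|$, either $\lambda_I>0$ or $b_c>0$ for a class with $d_c\ge3$. In both cases, for some $\delta>0$, at least $\delta n$ summands take each of the values $0$ and $1$ with probability at least $\delta$. Hence $|\EE e^{\mathrm i\theta S}|\le e^{-\delta'n\theta^2}$ on $[-\pi,\pi]$ for some $\delta'>0$. Fourier inversion and dominated convergence now give
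\begin{equation}\label{eq:llt}
\PP(S=k)\sim(2\pi nV_B)^{-1/2}.
\end{equation}
The same argument applies to $[v^{N-2k}]A_{\cB_n}$, where the summands are Bernoulli variables. This proves the first part of \eqref{eq:Zasym}. Finally,
\[
\frac{Z^-}{Z}=\frac{\sigma_n}{1+\sigma_n}\,\frac{\PP(S^-=k-1)}{\PP(S=k)},
\]
where $S^-$ is $S$ with one seed summand removed. The same argument shows that the last ratio tends to $1$.
\end{proof}

It remains to evaluate the other factor in \eqref{eq:key}. The following theorem is proved in Section~\ref{sec:traps}.

\begin{theorem}\label{thm:traps}
Suppose that $(H_1)$--$(H_2)$ hold and $\lambda_I>0$. Let $\cB_n\to b$ with $b$ regular, and let $k/n\to\tau\in(\tau_-,\tau_+)$. Then $\QQ(\cF)\to1-R_b(\tau)>0$, where, with $\sigma$ given by \eqref{eq:saddle},
\[
R_b(\tau)=\frac{1-y^2}{2\tau}\sum_{c:\,b_c>0}\frac{b_c\,d_c(d_c-1)\,p_c\,g_c^{d_c-2}}{1-g_c^{d_c}} .
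\]
\end{theorem}

We can now prove \eqref{eq:sharp}. By compactness, every sequence of $\epsilon$-regular sets has a subsequence along which $\cB_n\to b$, and $b$ is regular. It suffices to treat such a sequence. The maximizer $\tau_n$ of $L_n$ tends to $\tau_*$. Lemma~\ref{lem:L} gives
\[
L_n(\tau)\le L_n(\tau_n)-\frac{3n}{N}(\tau-\tau_n)^2 .
\]
This includes the endpoints of the domain, where $L_n$ is continuous because the infima in \eqref{eq:L} are concave and upper semicontinuous in $\tau$.

Sum \eqref{eq:key} over $k$. By \eqref{eq:crude}, the terms with $k/n$ outside a fixed neighborhood of $\tau_*$ contribute $o(e^{nL_n(\tau_n)})$. Inside a small neighborhood, \eqref{eq:Zasym} holds uniformly, since it holds along every sequence. So the terms there with $|k-n\tau_n|>M\sqrt n$ contribute at most $\epsilon_Me^{nL_n(\tau_n)}$, where $\epsilon_M\to0$ as $M\to\infty$. For the remaining terms, $\QQ(\cF)\to1-R_b(\tau_*)$ uniformly, by Theorem~\ref{thm:traps}. A Taylor expansion of $L_n$ and a Gaussian Riemann sum then give
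\[
\PP(\cO_n=\cB_n)\sim\frac{1-R_b(\tau_*)}{x}\sqrt{\frac{V_0}{V_AV_B\,|L_b''(\tau_*)|}}\;e^{nL_n(\tau_n)} .
\]
By Lemma~\ref{lem:L}, $nL_n(\tau_n)$ is the critical value of $\Psi_{\cB_n}$. At the critical point,
\[
\frac1n\nabla^2\Psi_{\cB_n}\to\begin{pmatrix}V_B-V_0&2V_0\\2V_0&V_A-4V_0\end{pmatrix},
\]
and this matrix has determinant $V_0V_AV_BL_b''(\tau_*)$. Also $V_0=\lambda x^2(1-x^2)/2$. Finally $R\to R_b(\tau_*)$ by dominated convergence, because $d_cp_c(1-y)g_c^{d_c-1}\le1-g_c^{d_c}$ and $g_c\ge y>0$. This proves \eqref{eq:sharp}, and shows that its prefactor has a positive finite limit along the subsequence. \qed

\subsection{Proof of Theorem~\ref{thm:ldp}}\label{sec:ldproof}

Let $\KL(u\,\|\,u')$ be the relative entropy of the Bernoulli law with mean $u$ with respect to that with mean $u'$. For $b\in\cK$, $0\le\tau\le\lambda/2$ and $\sigma,v>0$, let
\begin{align}
I(b,\tau;\sigma,v)={}&\frac\lambda2h\Big(\frac{2\tau}\lambda\Big)+\tau\log\sigma+(\lambda-2\tau)\log v-\lambda_I\log\frac{\sigma+1}2-\lambda_R\log(v+1)\notag\\
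&+\sum_{c:\,m_c>0}m_c\Big[\KL\Big(\frac{b_c}{m_c}\,\Big\|\,\frac{B_c}{A_c+B_c}\Big)-\log(A_c+B_c)\Big],\label{eq:Ifull}
\end{align}
where $A_c=A_c(v)$ and $B_c=B_c(\sigma)$. Here $|\log(A_c+B_c)|\le Cd_c$, so the series is well defined, and it is lower semicontinuous in $b$. Rearranging the terms gives
\[
I(b,\tau):=\sup_{\sigma,v>0}I(b,\tau;\sigma,v)=-\sum_{c:\,m_c>0}m_ch(b_c/m_c)-L_b(\tau).
\]
So $I(b,\tau)$ is lower semicontinuous on the compact set $\cK\times[0,\lambda/2]$, and $I(b)=\min_\tau I(b,\tau)$ has compact level sets.

\paragraph{Upper bound.}
Fix $(b,\tau)$ and $\sigma,v>0$. Use Theorem~\ref{thm:finite} and \eqref{eq:crude}, and sum over all $k$ with $|k/n-\tau|<\delta$ and all $\cB$ whose profile is within $\delta$ of $b$. The sum over $\cB$ of $\prod_{\cS(0)\setminus\cB}A_i\prod_{\cB}B_i$ equals $\prod_c(A_c+B_c)^{n_c}$ times a probability. This is the probability that independent binomial variables with parameters $n_c$ and $B_c/(A_c+B_c)$, divided by $n$, form a vector within $\delta$ of $b$. Apply Chernoff's bound to finitely many classes, let $n\to\infty$ and $\delta\to0$, and then let the finite set of classes increase. We obtain
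\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\PP\big(\|\mathbf b_n-b\|_1<\delta,\ |T_n/n-\tau|<\delta\big)\le-I(b,\tau;\sigma,v).
\]
Now optimize over $(\sigma,v)$. The distance from $(\mathbf b_n,T_n/n)$ to $\cK\times[0,\lambda/2]$ is bounded by a deterministic null sequence. A finite covering argument therefore gives the upper bound for closed sets.

\paragraph{Lower bound.}
First let $b$ be regular with $I(b)<\infty$. Then $\sum_cb_c\log p_c>-\infty$ by \eqref{eq:Bbound}. Take $\cB_n$ with $j_c=\min(n_c,\lfloor nb_c\rfloor)$ members in class $c$, and $k=\lfloor n\tau_*\rfloor$. By dominated convergence, $\cB_n\to b$ and $L_n(k/n)\to L_b(\tau_*)$. Theorem~\ref{thm:finite} and Lemma~\ref{lem:Z} give
\begin{equation}\label{eq:lower}
\PP(\cO_n=\cB_n)\ge\frac{N_I}{k}Z^-(\cB_n,k)\ge e^{nL_b(\tau_*)-o(n)} .
\end{equation}
The number of sets with the same class counts is $\prod_c\binom{n_c}{j_c}\ge\exp\big(n\sum_cm_ch(b_c/m_c)-o(n)\big)$. So every neighborhood of $b$ has probability at least $e^{-nI(b)-o(n)}$.

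Now take any $b$ with $I(b)=I(b,\tau)<\infty$. Then $b_c=0$ whenever $d_cp_c=0$. Letting $v\to\infty$ and $\sigma\to\infty$ in \eqref{eq:L} shows that $\Lambda/2\le\tau\le\Lambda-|b|$, so $2|b|\le\Lambda\le\lambda$. By $(H_3)$ there is a regular $b^\circ$ with finite support. Indeed, take $b^\circ=0$ if $\lambda_I>0$; otherwise put mass $m_c/2$ on a single class with $m_cp_c>0$ and $d_c\ge3$. Choose $\tau^\circ$ with $L_{b^\circ}(\tau^\circ)$ finite, and let
\[
(b^\delta,\tau^\delta)=(1-\delta)(b,\tau)+\delta(b^\circ,\tau^\circ),\qquad0<\delta<1 .
\]
Then $b^\delta$ is regular. The two infima in \eqref{eq:L} are concave in $(b,\tau)$, and the entropy terms are continuous. Hence $\limsup_{\delta\to0}I(b^\delta)\le I(b)$, and the lower bound at $b$ follows from the regular case.

\paragraph{The zero of $I$.}
Let $\lambda_I>0$ and $I(b,\tau)=0$. Then $\tau\ge\Lambda/2>0$, so $x=\sqrt{1-2\tau/\lambda}<1$.

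Suppose that $x=0$. In \eqref{eq:Ifull}, drop the relative entropies, put $\sigma=1+2t$ and let $v\downarrow0$. This gives, for $t\ge0$,
\[
I(b,\tau)\ge\frac\lambda2\log(1+2t)-\lambda_I\log(1+t)-\sum_cm_c\log\big(q_c^{d_c}+(1+t)^{d_c}-(q_c+t)^{d_c}\big).
\]
The logarithm in the sum lies in $[0,d_ct]$, so we may differentiate termwise at $t=0$. The right side vanishes there and has derivative $\lambda f(0)>0$. This is a contradiction.

So $0<x<1$. Take $\sigma=(1+x)/(1-x)$ and $v=x/(1-x)$. Then $A_c+B_c=(1-x)^{-d_c}$ and $A_c/(A_c+B_c)=(q_c+p_cx)^{d_c}$. All terms of \eqref{eq:Ifull} other than the relative entropies cancel. Hence $b_c=m_c(1-(q_c+p_cx)^{d_c})$ for all $c$, and the supremum defining $I(b,\tau)$ is attained at this $(\sigma,v)$. Stationarity in $v$ reads $\lambda x^2=vF_b'(v)=\lambda xf(x)$. Thus $x=x_*$ and $b=b^*$. Conversely, $I$ has a zero, because the large deviation principle holds and its level sets are compact. \qed

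\subsection{Proof of Theorem~\ref{thm:simple}}

Let $d_{\max}$ be the maximum degree, and let $\Delta_n$ be the largest total degree of a set of at most $d_{\max}+1$ individuals. Uniform integrability gives $d_{\max}=o(n)$, and then $\Delta_n=o(n)$. In any pairing, the closed neighborhood of an individual owns at most $\Delta_n$ half-edges.

\begin{lemma}\label{lem:switch}
Suppose that some half-edges have been paired to form a simple graph. Let $W$ be a set of at least $8\Delta_n$ other half-edges, with $|W|$ even. Pair $W$ uniformly, either without restriction or across a fixed split into two equal parts. Then the resulting graph is simple with probability at least $e^{-6\Delta_n}$.
\end{lemma}

\begin{proof}
The \emph{excess} of a multigraph is the least number of edges whose deletion makes it simple. Let $M_j$ be the number of allowed pairings of $W$ with excess $j$, and let $M_{-1}=0$. A pairing with excess $j\ge1$ has at least $j$ pairs $\{a,a'\}$ that are loops or are parallel to another edge. For each of them, at least $|W|/2-2\Delta_n\ge|W|/4$ pairs $\{z,z'\}$ of $W$ avoid the closed neighborhoods of the owners of $a$ and $a'$. Replace the two pairs by $\{a,z\}$ and $\{a',z'\}$, with the labels chosen to respect the split if there is one.

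The new edges are not loops and are not parallel to old edges. They are parallel to each other only if both removed edges were loops. So the excess becomes $j-1$ or $j-2$. The switching is determined by the new pairing and by $(a,a')$. In the new graph, the owner of $a'$ is still in the closed neighborhood of the owner of $a$, which leaves at most $|W|\Delta_n$ possibilities for $(a,a')$. Thus $jM_j\le4\Delta_n(M_{j-1}+M_{j-2})$. The coefficients of $\exp(4\Delta_n(t+t^2/2))$ satisfy this recursion with equality, so $\sum_jM_j\le e^{6\Delta_n}M_0$.
\end{proof}

By the lemma, the configuration model is simple with probability $e^{-o(n)}$. The upper bound of Theorem~\ref{thm:ldp} therefore survives the conditioning.

For the lower bound, take $\cB_n$ and $k$ as in \eqref{eq:lower}. Since $\Xi=1$ on $\cE\cap\cF$,
\[
\PP(\cO_n=\cB_n,\ T_n=k,\ \text{simple})=Z\,\QQ(\cF,\ \text{simple})\ge Z\,\QQ(\text{no cycle},\ \text{simple}).
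\]
Condition on the marks and on the slots $\phi(e_i)$, and suppose that there is no cycle. The parent edges then form a forest, which is simple. The rest of $\phi$ is a uniform bijection between two sets of size $k-|\cB_n|\ge r$, and the last $N-2k$ half-edges are paired uniformly. Both $r$ and $N-2k$ are of order $n$, because $\tau_-<\tau_*<\lambda/2$. Two applications of Lemma~\ref{lem:switch}, together with \eqref{eq:nocycle}, bound the last display from below by $e^{-12\Delta_n}N_IZ^-/k$. So the bound $e^{nL_b(\tau_*)-o(n)}$ of \eqref{eq:lower} also holds on the simple graph. The rest of the argument is unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:loss}}

By the contraction principle \cite[Theorem 4.2.1]{DZ}, the rate function is
\[
\min_\tau\ \min_{b\in\cK}\ \sup_{\sigma,v,\theta}\Big\{I(b,\tau;\sigma,v)+\theta\Big(u-\sum_cw_cb_c\Big)\Big\}.
\]
The expression in braces is convex and lower semicontinuous in $b$. The logarithm of a polynomial with nonnegative coefficients is convex in the logarithm of its argument. So, for fixed $b$, the expression is either identically $+\infty$ or concave and continuous in $(\log\sigma,\log v,\theta)$.

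Sion's theorem~\cite{Sion} allows one to exchange a minimum over a compact convex set with a supremum over a convex set, for a real function that is quasi-convex and lower semicontinuous in the first variable, and quasi-concave and upper semicontinuous in the second. We apply it to the arctangent of our expression. The minimum over $b$ is then taken class by class, using
\[
\min_{0\le a\le1}\Big\{\KL\Big(a\,\Big\|\,\frac{B}{A+B}\Big)-\log(A+B)-\theta wa\Big\}=-\log(A+e^{\theta w}B).
\]
This gives the stated formula. \qed

\section{Traps in the oriented network}\label{sec:traps}

In this section we prove Theorem~\ref{thm:traps}. We work under $\QQ$, use the notation of Section~\ref{sec:orient}, and write $\cB=\cB_n$. Note that $r/n\to2\tau-\Lambda>0$, and that $k-|\cB|\ge r$ because $\ell\ge|\cB|$.

\subsection{Traps and the marks}

Call $i\in\cB$ \emph{thin} if $e_i$ is her only receptive head, and let $\nu_i$ be her number of receptive slots. The set of \emph{barren} slots is the smallest set that contains every slot $z$ such that
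\begin{itemize}
\item $\phi^{-1}(z)\in Y$, or
\item $\phi^{-1}(z)=e_j$, where $j$ is thin and all receptive slots of $j$ are barren.
\end{itemize}
A cycle is a \emph{trap} if all its members are thin and all their receptive slots, other than those used by the cycle, are barren.

If there is a trap, then $\cF$ fails. Indeed, take the members of the trap together with all individuals $j$ that appear in the recursive verification that its slots are barren. This set contains no seed, and each of its receptive half-edges is paired within the set or with an element of $Y$.

For $\eta\in[0,1]$, define two nondecreasing functions of $\eta$, both determined by the marks:
\[
\Phi_n(\eta)=\frac1k\Big(r+\sum_{j\text{ thin}}\eta^{\nu_j}\Big),\qquad
R_n(\eta)=\frac1k\sum_{i\text{ thin}}\ \sum_{z\text{ slot of }i}\eta^{\,\nu_i-\ind\{z\text{ receptive}\}} .
\]
Let $k_1=N_I-k_0$ be the number of heads owned by seeds. Then
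\begin{equation}\label{eq:gap}
\Phi_n(1)\le1-k_1/k,\qquad R_n(1)\le1-k_0/k .
\end{equation}
Put $\omega=\sigma/(1+\sigma)=(1+y)/2$.

\begin{lemma}\label{lem:marks}
In $\QQ$-probability, $k_0/n\to\lambda_I\omega$ and $k_1/n\to\lambda_I(1-\omega)$. Moreover, uniformly in $\eta\in[0,1]$,
\begin{align*}
\Phi_n(\eta)&\to\Phi(\eta):=\frac1\tau\Big(2\tau-\Lambda+(1-y)\sum_{c:\,b_c>0}\frac{b_cd_cp_c\,(q_c+p_c\omega\eta)^{d_c-1}}{1-g_c^{d_c}}\Big),\\
R_n(\eta)&\to R(\eta):=\frac{1-y^2}{2\tau}\sum_{c:\,b_c>0}\frac{b_cd_c(d_c-1)p_c\,(q_c+p_c\omega\eta)^{d_c-2}}{1-g_c^{d_c}} .
\end{align*}
\end{lemma}

\begin{proof}
Use the product law of (Q1), with the parameter $\sigma_n\to\sigma$ from the proof of Lemma~\ref{lem:Z}. We compute the limiting means, and drop the index $c$. Before conditioning, an individual owns an odd number of receptive heads with probability $(1-g^d)/2$. A given half-edge is a receptive head with probability $p(1-\omega)=p(1-y)/2$. Each other half-edge of a thin individual is either non-receptive or a receptive slot, and so contributes a factor $q+p\omega\eta$. This gives the summand of $\Phi$. For $R$ we also choose the slot $z$, in $d-1$ ways, and its factor is $\omega=(1+y)/2$ instead.

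Individuals are independent, and the contribution of $i$ to each sum lies in $[0,d_i]$. By \eqref{eq:ui}, those with $d_i>\Delta$ contribute an arbitrarily small multiple of $n$ if $\Delta$ is large. Hoeffding's inequality applies to the others, and to the half-edges of the seeds. So, for fixed $\eta$, any fixed deviation from the stated limits has exponentially small probability. The event that there are $k$ slots has probability of order $n^{-1/2}$, by \eqref{eq:llt}. Hence the limits also hold under $\QQ$. The convergence is uniform in $\eta$, since the functions are monotone and their limits are continuous.
\end{proof}

In the next two subsections we condition on the marks. By the lemma we may assume that $k_0,k_1\ge\delta k$ for a fixed $\delta>0$. All estimates are uniform over such marks.

\subsection{Traps are the only obstruction}

Let $\cU$ be the set of $i\in\cB$ whose iterated parents never reach a seed. Let $\cG$ be the event that no head of $\cU$, other than a parent head, is paired with a slot of $\cU$.

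\begin{lemma}\label{lem:only}
On $\cG$, if $\cF$ fails then there is a trap. Moreover, $\QQ(\cG\mid\text{marks})\to1$.
\end{lemma}

\begin{proof}
Let $U\ne\emptyset$ be the set of members of $\cB$ that are not reached. Then $U\subseteq\cU$ and $\pi(U)\subseteq U$, so $U$ contains a cycle. Every receptive head of $U$ is paired with a slot of $U$. On $\cG$ it must be a parent head, so all members of $U$ are thin. Every receptive slot of $U$ is paired with an element of $Y$ or with a head of some $j\in U$, and on $\cG$ that head is $e_j$. Start from a receptive slot of the cycle that the cycle does not use, and follow these links. They form a finite tree, since they lead only to individuals who lie on no cycle. By induction from the leaves, the slot is barren. So the cycle is a trap.

For the second claim, start from $i\in\cB$ and reveal her successive parents, until a seed is reached or an individual is repeated. Each step avoids the seeds with conditional probability at most $1-\delta$. It lands on any given slot with conditional probability at most $1/r$. So $i$ lies on a cycle with probability at most
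\[
\sum_{j\ge0}(1-\delta)^j\,\frac{d_i}{r}=O(d_i/n).
\]
Similarly, the probability that the chain from $i$ first repeats at an individual of degree at most $\Delta$ is at most
\[
\sum_{j\ge0}(1-\delta)^j\,\frac{(j+1)\Delta}{r}=O(\Delta/n).
\]
By the first bound and \eqref{eq:ui}, the probability that some cycle contains an individual of degree above $\Delta$ is arbitrarily small if $\Delta$ is large. Outside this event, by the second bound, $\cU$ is contained in a set of expected total degree $O(\Delta)$. Hence the total degree of $\cU$ is at most $n^{1/3}$ with probability tending to one. Now condition on all the slots $\phi(e_i)$, which determine $\cU$. Each other head is paired with a uniform slot among at least $r$. So, when $\cU$ has total degree at most $n^{1/3}$, the event $\cG$ fails with conditional probability at most $n^{2/3}/r\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:traps}}

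We apply Lemma~\ref{lem:cycles}, with the traps as bad cycles. To check its hypothesis, fix $J$ and $(z_i)_{i\in J}$, and suppose that $\phi$ maps $\{e_i:i\in J\}$ onto $\{z_i:i\in J\}$. To decide whether another slot of $J$ is barren, we only inspect that slot and slots of individuals outside $J$. None of these is one of the $z_i$, so the answer does not depend on $\gamma$. Therefore
\begin{equation}\label{eq:loops}
\QQ(\text{no trap}\mid\text{marks})=1-\frac1k\sum_{i\text{ thin}}\ \sum_{z\text{ slot of }i}\xi(i,z),
\end{equation}
where $\xi(i,z)$ is the probability, given the marks and $\phi(e_i)=z$, that all receptive slots of $i$ other than $z$ are barren.

To compute $\xi(i,z)$, put these slots in a queue and reveal their partners one at a time. If the partner is in $Y$, nothing is added to the queue. If it is $e_j$ with $j$ thin, the $\nu_j$ receptive slots of $j$ are added. Any other partner is a \emph{failure}. The slots are all barren if and only if the queue empties without a failure.

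A head of a seed is a failure, so each step fails with conditional probability at least $\delta$. The procedure thus lasts more than $M$ steps with probability at most $(1-\delta)^M$. Its first $M$ steps can be coupled, up to an error $O(M^2/n)$, with independent uniform draws from $H\cup Y$. With independent draws we have a killed Galton--Watson process with offspring generating function $\Phi_n$. A queue of length $s$ then empties without failure with probability $\eta_n^s$, where $\eta_n$ is the smallest fixed point of $\Phi_n$ in $[0,1]$. Hence, uniformly in $i$ and $z$,
\[
\xi(i,z)=\eta_n^{\,\nu_i-\ind\{z\text{ receptive}\}}+o(1).
\]
The double sum in \eqref{eq:loops} has at most $k$ terms. Together with Lemma~\ref{lem:only}, this gives
\[
\QQ(\cF\mid\text{marks})=1-R_n(\eta_n)+o(1).
\]

It remains to identify the limit. The function $\Phi$ is convex, $\Phi(0)>0$, and $\Phi(1)<1$ by \eqref{eq:gap}. So it has a unique fixed point $\eta_*$ in $[0,1]$, and $\eta_n\to\eta_*$ in probability. At $\eta=y/\omega\in(0,1)$ we have $q_c+p_c\omega\eta=g_c$. Equations \eqref{eq:saddle} and \eqref{eq:Gprime} then give
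\[
\Phi(y/\omega)=\frac1\tau\Big(2\tau-\Lambda+\Lambda-\frac\tau\omega\Big)=\frac{2\omega-1}{\omega}=\frac y\omega .
\]
Thus $\eta_*=y/\omega$, and $R_n(\eta_n)\to R(y/\omega)=R_b(\tau)$ in probability. Averaging over the marks yields $\QQ(\cF)\to1-R_b(\tau)$. Finally, \eqref{eq:gap} and Lemma~\ref{lem:marks} give $1-R_b(\tau)\ge\lambda_I\omega/\tau>0$. \qed

\section{Conclusion}\label{sec:conclusion}

For the heterogeneous SIR model of~\cite{AM} with a macroscopic initial infection, we have found the asymptotic probability of every regular final outcome. We have also found the large deviation exponents of the final sizes and of aggregate losses. The distancing strategies enter only through the numbers $q_c$ and $m_c$, so strategy profiles can be compared by their tail risk as well as by their typical cost.

Several questions remain open here. For few initial infectives and for simple graphs we have obtained the exponent, but not the constant in front of it. Theorem~\ref{thm:sharp} also excludes outcomes near the two ends of the feasible range. Finally, it would be interesting to extend the sharp asymptotics to random infectious periods, and to infection rates that depend on both parties to a contact.

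\end{document}
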